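# Maximum Entropy RL Competes with Every Robust Controller on Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for maximum entropy (MaxEnt) RL under changed dynamics is stated through likelihood ratios, so it says nothing when a deterministic system is simply pushed. We ask how hard a MaxEnt policy can be pushed, compared with the best controller designed for those pushes. We answer this for linear dynamics, concave rewards and hard convex constraints. Let $N$ be the number of action coordinates in an episode, and suppose that some controller withstands a set of disturbances while losing at most $\Delta$ in return. Then the MaxEnt policy at temperature $\alpha$, trained without disturbances, withstands $k$ adaptively chosen pushes from that set, scaled by $\delta$, except with probability $O(\delta\sqrt{k}\,(N+\Delta/\alpha))$. One policy does this for all disturbance sets, with no dependence on state dimension, stability or smoothness. The resulting tolerance is sharp up to an absolute constant, and for a single push no policy ignorant of the set achieves a better order. Sampling is essential: the mean action of the same policy can be exponentially more fragile.

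## 1 Introduction

A policy trained in a clean simulator will be bumped when it is deployed. Robust control prepares for this by specifying a set of disturbances and designing a controller against it. MaxEnt RL specifies no such set, yet its policies often recover from disturbances anyway.

Eysenbach & Levine (2022) explain this by bounding the worst-case return over dynamics $\tilde p$ for which $\sum_t\log\iint p/\tilde p$ is small on average, where $p$ is the training dynamics. One of their experiments displaces a puck in the middle of an episode. In a deterministic system, any such displacement makes the divergence infinite, as does shifting the mean of a Gaussian. They leave open how MaxEnt RL relates to the usual sets of robust control.

We study a comparative question. *If some controller can withstand a set of pushes, what fraction of those pushes can the MaxEnt policy withstand, without having been told the set?*

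There is reason to expect a tiny fraction. After every push, the MaxEnt policy plans as though no further push will come, and it samples actions right up to the edge of the feasible region. The resulting loss of margin could compound geometrically over an episode.

We show that on convex tasks it does not. A pushed MaxEnt policy behaves almost like a convex combination of its own undisturbed rollout and the robust controller, even though it has never seen that controller. The table gives the worst-case tolerated fraction $\delta$. The temperature is set so that entropy costs about as much return as the robust controller gives up.

| Policy | Pushes | Tolerated fraction |
|---|---|---|
| MaxEnt, sampled | $k$ | $\Theta\big(1/(N\sqrt k)\big)$ |
| Any policy that is not told the set | 1 | $O(1/N)$ |
| MaxEnt, mean action | 1 | exponentially small in the horizon |
| MaxEnt, most likely action, or standard RL | 1 | $0$ |

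With $m$-dimensional actions and a push at each of $T$ steps, the answer is $\Theta(m^{-1}T^{-3/2})$.

## 2 Related Work

Entropy regularization is equivalent to robustness against certain reward perturbations (Husain et al., 2021; Brekelmans et al., 2022; Eysenbach & Levine, 2022). For dynamics, Derman et al. (2021) obtain an equivalence using a different, value-dependent regularizer. Ashlag et al. (2025) prove a lower bound for state entropy over a set defined by ratios of occupancy measures. Massiani et al. (2025) are closest to our question. They argue that entropy repels a policy from constraints, confirm robustness to action noise empirically, and leave further theory open. Gandhi et al. (2021) bound the growth of free energy in path integral control, using an added tracking controller and Lipschitz constants.

Robust model predictive control (MPC) guarantees constraint satisfaction for a disturbance set that is given in advance (Mayne et al., 2005; Goulart et al., 2006). Work on the inherent robustness of nominal MPC asks whether stability survives sufficiently small disturbances (Grimm et al., 2004). Barrier MPC keeps its solution away from the constraints by an amount that can be quantified from the problem data (Wills & Heath, 2004; Pfrommer et al., 2024). To our knowledge, no earlier result compares the disturbance tolerance of a MaxEnt policy with that of the best robust controller.

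Our proof borrows two ideas. Shrinking a distribution toward a comparator is the volume argument for universal portfolios (Cover, 1991; Blum & Kalai, 1999). Passing from one-step to trajectory Hellinger distance is a subadditivity argument (Jayram, 2009), of which we prove a stopped version. In addition, Rohatgi et al. (2025) show that a pointwise relative error $\epsilon$ in a value function can move a sequential sampler by $\epsilon\sqrt T$ in total variation. Our square root has a similar origin. Here, however, relative errors are unbounded near a constraint, and the lower bound has to produce an actual violation using only pushes.

## 3 Preliminaries

A **convex task** has a fixed initial state $s_1$, actions $a_t\in\mathbb R^m$, and dynamics
$$s_{t+1}=A_ts_t+B_ta_t+w_t,\qquad t=1,\dots,T .$$
The rewards $r_t(s_t,a_t)$ and the terminal reward $r_{T+1}(s_{T+1})$ are concave and upper semicontinuous, with values in $[-\infty,\infty)$. The value $-\infty$ encodes a **violation** of a hard constraint. This is what the logarithmic reward transformation of Eysenbach & Levine assigns to a reward of zero.

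Write $R(a,w)$ for the return of an action sequence $a$ under a disturbance sequence $w$. It is jointly concave. Let $N=mT$ and $R^*=\sup_aR(a,0)$. For a temperature $\alpha>0$, we assume that $R^*$ is finite and that $0<\int e^{R(a,0)/\alpha}\,da<\infty$.

The **MaxEnt policy** $\pi_\alpha$ is computed for $w=0$. Let $e^{V_t(s)/\alpha}$ be the integral, over $a_t,\dots,a_T$, of $\exp(\text{undisturbed return from }s\text{ at time }t,\text{ divided by }\alpha)$. Then
$$\pi_\alpha(a_t\mid s_t)=\exp\Big(\big[r_t(s_t,a_t)+V_{t+1}(A_ts_t+B_ta_t)-V_t(s_t)\big]/\alpha\Big).\tag{1}$$
The policy is arbitrary where $V_t$ is not finite. An undisturbed rollout $X=(X_1,\dots,X_T)$ of actions has density proportional to $e^{R(x,0)/\alpha}$.

A **disturbance set** $\mathcal W$ is a nonempty set of sequences that is closed under $w\mapsto-w$ and under the truncations
$$w\mapsto w^{[u]}=(w_1,\dots,w_u,0,\dots,0),\qquad 0\le u\le T.$$
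Bounds on amplitude, energy or the number of pushes all qualify. We say that $\mathcal W$ can be **withstood at price $\Delta$** if some controller $\kappa$, with $\kappa_t(w)$ depending only on $w_{<t}$, satisfies
$$R(\kappa(w),w)\ge R^*-\Delta\qquad\text{for all }w\in\mathcal W .\tag{2}$$
This covers every deterministic state feedback law, including nonlinear laws with memory.

An **adversary with $k$ pushes at scale $\delta$** chooses $w_t$ after seeing $a_{\le t}$ and applies $\delta w_t$ to the system. Its sequence $w$ must always lie in $\mathcal W$ and have at most $k\ge1$ nonzero entries. All maps are assumed Borel.

We compare laws by the squared Hellinger distance $H^2(\mathbb P,\mathbb Q)=1-\int\sqrt{d\mathbb P\,d\mathbb Q}$.

## 4 MaxEnt RL and Constrained Robust Control

We first state the guarantee, and then show in what senses it cannot be improved. All proofs are in Appendix A.

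### 4.1 Robustness to Adversarial Pushes

Imagine an agent that knows $\kappa$. It could draw an undisturbed MaxEnt rollout $X$ and play
$$a_t=(1-\delta)X_t+\delta\,\kappa_t(w).\tag{3}$$
By concavity, this agent almost surely avoids violations under the disturbance $\delta w$. Our main result is that the MaxEnt policy imitates this agent, although it knows none of $\kappa$, $\mathcal W$ and $\delta$.

**Theorem 4.1.** *Consider a convex task and a disturbance set that $\kappa$ withstands at price $\Delta$. Fix an adversary with $k$ pushes at scale $\delta\in(0,1)$. Let $\mathbb P$ be the law of the actions of $\pi_\alpha$ against this adversary, and let $\mathbb Q$ be the law of the actions (3) against it. Then*
$$H^2(\mathbb P,\mathbb Q)\le\varepsilon\triangleq35\,\delta\sqrt k\,\Big(N+\frac\Delta\alpha\Big).$$

**Corollary 4.1.1.** *Under the same assumptions, $\pi_\alpha$ incurs a violation with probability at most $2\varepsilon$. For every $\beta>0$, with probability at least $1-4\varepsilon-2e^{-\beta}$, its return is at least*
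$$R^*-2\alpha(N+\beta)-\delta\Delta .$$

The bound contains no Lipschitz constant, condition number or state dimension, and the system may be unstable. It also suggests a temperature. At $\alpha=\Delta/N$, the policy loses $O(\Delta)$ in return and tolerates $\delta$ of order $1/(N\sqrt k)$. Below this temperature, the guaranteed tolerance is proportional to $\alpha$. Equivalently, temperature $\alpha$ protects against a fraction of every disturbance set whose price is at most $\alpha N$.

The proof shows that every plan the policy forms, after any sequence of pushes, lies between two fixed measures of nearly equal mass. One is the nominal plan shrunk toward $\kappa(w)$. The other is the nominal plan expanded away from $\kappa(-w)$. A martingale argument then shows that replanning $k$ times between these measures costs a factor of $\sqrt k$. Appendix A.6 extends the theorem to training dynamics with finitely supported noise.

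### 4.2 Sharpness of the Guarantee

The factor $\sqrt k$ is necessary, even against a constant bias.

**Theorem 4.2.** *For all $m\ge1$ and $3\le k\le T$, there are a convex task and a disturbance set, withstood at price $\Delta=2$, with the following property. At every temperature $\alpha$, the expected undisturbed return of $\pi_\alpha$ is $R^*-\alpha N$, and a fixed sequence of $k$ pushes at scale*
$$\delta=400\,\alpha/\sqrt{k-2}$$
*causes a violation with probability at least $1/2$.*

*For each $k\ge3$ and all sufficiently large $N$, there is also a task with $\Delta=0$ in which $k$ fixed pushes at a scale $\delta\le1600/(N\sqrt{k-2})$ cause a violation with probability at least $1/2$.*

For $\alpha\le\Delta/N$, the first statement shows that Theorem 4.1 locates the failure threshold up to an absolute constant. The second shows that the term $N\sqrt k$ is also needed.

In the construction, each push makes the policy anticipate a small penalty, and the next push cancels that penalty before it is paid. The policy's reactions accumulate and steer it toward a constraint.

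The factor $N$, in contrast, is the cost of not knowing the disturbance set.

**Proposition 4.3.** *For all $m$ and $T$, there are a convex task and disturbance sets $\mathcal W_1,\dots,\mathcal W_N$, each withstood at price $0$, with the following property. For every randomized, history-dependent policy and every $\delta>0$, a single push at scale $\delta$ from some $\mathcal W_i$ causes a violation with probability at least $1-1/(N\delta)$.*

Against a bounded number of pushes, MaxEnt RL therefore has the best possible worst-case tolerance, up to a constant factor, among all policies that are not told the set.

### 4.3 Robustness Requires Sampling

MaxEnt policies are often deployed by replacing each action distribution with its mean. On a convex task this looks harmless, since an average of feasible actions is feasible. Nevertheless, it can destroy the guarantee.

**Theorem 4.4.** *For every $T$, there are a convex task with scalar actions and a disturbance set, withstood at price $1$, with the following property. At every temperature $\alpha$, the policy that plays the mean of $\pi_\alpha(\cdot\mid s_t)$ incurs a violation with certainty after one push at any scale*
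$$\delta>\alpha\,(2/3)^{T-1}.$$
*Under the same push, $\pi_\alpha$ incurs a violation with probability $1-e^{-\delta/\alpha}$.*

### 4.4 Worked Examples

**A wall.** Let $T=1$ and $R=-a$, subject to $a\ge\max(0,w)$. The set $[-1,1]$ is withstood at price $1$. Standard RL and the most likely MaxEnt action both play $a=0$, so they fail under every positive push. The MaxEnt action is exponential with mean $\alpha$ and fails with probability $1-e^{-\delta/\alpha}$. This is the term $\delta\Delta/\alpha$.

**A corridor.** Let $s_{t+1}=a_t+w_t$, with zero reward subject to $\|s_{t+1}\|_\infty\le1$. Playing $a=0$ withstands the unit box at price $0$. The MaxEnt policy is uniform on the cube. Pushing every coordinate by $\delta$ makes it fail with probability $1-(1-\delta/2)^N$. This is the term $\delta N$.

**Model error.** Suppose that the true dynamics differ from the model by a possibly nonlinear term $e_t(s,a)$, as when a mass is misestimated. Suppose also that $e_t(s,a)\in\delta W$ wherever $r_t(s,a)$ is finite, for a symmetric set $W\ni0$. Until the first violation, this error is an adaptive adversary. Corollary 4.1.1 applies with $\mathcal W=W^T$ and $k=T$.

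**$H_\infty$ performance.** Suppose that some controller guarantees $R\ge R^*-\gamma^2\|w\|_2^2$ on the ball of radius $\sqrt{\alpha N}/\gamma$. This ball is withstood at price $\alpha N$. For actual disturbances of Euclidean norm at most $E$, Corollary 4.1.1 then bounds the probability of a violation by $140\,\gamma E\sqrt{kN/\alpha}$.

### 4.5 Limitations of Analysis

Some convexity is necessary. Consider a one-step task that requires $a+w\in[-1,1]\cup E$, where $E$ is a union of very short, separated intervals of large total length. Playing $a=0$ withstands $|w|\le1$. The MaxEnt policy almost always aims for $E$, where a push just longer than one interval defeats it. Our results therefore do not cover general obstacles or contact dynamics.

The analysis concerns the exact policy (1), not a Gaussian approximation of it. We have not optimized the constants. Finally, we do not know whether some other policy, also ignorant of $\mathcal W$, can remove the factor $\sqrt k$.

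## 5 Discussion

On convex tasks, MaxEnt RL is robust in the conventional sense of withstanding bounded additive disturbances. Its worst-case tolerance is a precisely determined polynomial fraction of what a purpose-built controller achieves. When the disturbance set is known, designing for it can be much better. When it is unknown and pushes are rare, sampling from the MaxEnt policy is optimal in order.

## A Proofs

### A.1 Useful Lemmas

Define $\phi(z)=z$ for $0\le z\le1$ and $\phi(z)=2-1/z$ for $z\ge1$. Then $0\le\phi(z)\le\min(z,2)$ and $0\le z\phi'(z)\le1$.

**Lemma A.1.** *For all $z,v\ge0$,*
$$\phi(zv)-\phi(z)-z\phi'(z)(v-1)\ge-2(v-1)^2.$$

*Proof.* There are three cases.

- If $z\le1$, the left side is $\phi(zv)-zv\ge-(zv-1)_+^2\ge-(v-1)^2$.
- If $z>1$ and $zv\ge1$, it equals $-(v-1)^2/(zv)\ge-(v-1)^2$.
- If $z>1>zv$, then $v<1$ and it equals $zv+(2-v)/z-2$. By the AM–GM inequality, this is at least $2\sqrt{v(2-v)}-2\ge2v(2-v)-2=-2(v-1)^2$. ∎

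The next lemma bounds the cost of repeated replanning. It needs the two envelopes to have similar total mass, but their pointwise ratio may be infinite.

**Lemma A.2.** *Consider a process with $K$ rounds. In round $j$, the past determines functions $0\le g_j^-\le g_j\le g_j^+$ on a $\sigma$-finite measure space.*

- *Under $\mathbb Q$, the outcome $z_j$ has density proportional to $g_j^-$.*
- *Under $\mathbb P$, it has density proportional to $g_j$ whenever $0<\int g_j<\infty$, and is arbitrary otherwise.*
- *The round may end with an auxiliary draw $\xi_j$, which has the same conditional law under both measures.*

*Assume that, $\mathbb Q$-almost surely, $0<\int g_j^-\le\int g_j^+<\infty$, and that $\Gamma_{j-1}\triangleq\log\big(\int g_j^+/\int g_j^-\big)$ satisfies*
$$\mathbb E_{\xi_j}[\Gamma_j]\le\log\frac{g_j^+(z_j)}{g_j^-(z_j)}\qquad(j<K).\tag{4}$$
*Then $H^2(\mathbb P,\mathbb Q)\le(4.5\sqrt K+10)\,\Gamma_0$.*

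*Proof.* All expectations are under $\mathbb Q$, and $\mathbb E_{j-1}$ conditions on the first $j-1$ rounds. Set $\Gamma_K=0$, so that (4) also holds for $j=K$. By (4) and Jensen's inequality,
$$\mathbb E_{j-1}\Gamma_j\le\mathbb E_{j-1}\log(g_j^+/g_j^-)\le\Gamma_{j-1}.$$
Thus $\Gamma$ is a nonnegative supermartingale. Its decrements $d_j=\Gamma_{j-1}-\mathbb E_{j-1}\Gamma_j\ge0$ satisfy $\sum_j\mathbb E d_j\le\Gamma_0$.

**Step 1: One round.** Let $p_j$ and $q_j$ be the conditional densities of $z_j$ under $\mathbb P$ and $\mathbb Q$, and let $\rho_j=\int\sqrt{p_jq_j}$. Since $1-\rho_j^2=\min_c\int(c\sqrt{p_j}-\sqrt{q_j})^2$,
$$1-\rho_j^2\le\frac{\int\big(\sqrt{g_j}-\sqrt{g_j^-}\big)^2}{\int g_j^-}\le\frac{\int\big(\sqrt{g_j^+}-\sqrt{g_j^-}\big)^2}{\int g_j^-}=e^{\Gamma_{j-1}}+1-2\,\mathbb E_{j-1}\sqrt{g_j^+/g_j^-}.$$
By Jensen's inequality and (4), the last expectation is at least $e^{(\Gamma_{j-1}-d_j)/2}$. Whenever $\Gamma_{j-1}\le1$, we therefore have
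$$1-\rho_j\le\big(e^{\Gamma_{j-1}/2}-1\big)^2+2e^{\Gamma_{j-1}/2}\big(1-e^{-d_j/2}\big)\le\tfrac12\Gamma_{j-1}^2+2d_j.\tag{5}$$

**Step 2: Combining rounds.** Let $v_j=\sqrt{p_j(z_j)/q_j(z_j)}$ and $Z_j=v_1\cdots v_j$, with $Z_0=1$. Then $1-H^2=\mathbb E Z_K$. Moreover, $\mathbb E_{j-1}v_j=\rho_j$ and $\mathbb E_{j-1}(v_j-1)^2\le2(1-\rho_j)$. Lemma A.1 gives
$$\mathbb E_{j-1}\phi(Z_j)\ge\phi(Z_{j-1})-5(1-\rho_j).\tag{6}$$

Let $\sigma$ be the first $j\in\{0,\dots,K-1\}$ with $\Gamma_j>K^{-1/2}$, or $\sigma=K$ if there is none. The maximal inequality for nonnegative supermartingales gives $\mathbb Q(\sigma<K)\le\sqrt K\,\Gamma_0$. By (5),
$$\mathbb E\sum_{j\le\sigma}(1-\rho_j)\le\frac1{2\sqrt K}\sum_{j=1}^K\mathbb E\Gamma_{j-1}+2\Gamma_0\le\Big(\frac{\sqrt K}2+2\Big)\Gamma_0 .$$
Summing (6) up to $\sigma$ and using $\phi(z)\le\min(z,2)$, we obtain
$$\mathbb E Z_K\ge\mathbb E\phi(Z_\sigma)-2\,\mathbb Q(\sigma<K)\ge1-(4.5\sqrt K+10)\,\Gamma_0 .\qquad∎$$

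### A.2 Proof of Theorem 4.1 and Corollary 4.1.1

Subtract a constant from the return so that $R^*=0$, and let $f(x)=e^{R(x,0)/\alpha}$. Since $H^2$ is jointly convex, we may condition on the adversary's private randomness. Then $w_t$ is a function of $a_{\le t}$.

**Step 1: Every plan lies between two copies of the nominal plan.** Fix $v\in\mathcal W$ and $a\in\mathbb R^N$, and set
$$x=\frac{a-\delta\kappa(v)}{1-\delta},\qquad y=\frac{a+\delta\kappa(-v)}{1+\delta}.\tag{7}$$
These definitions give two convex combinations:
$$(a,\delta v)=(1-\delta)(x,0)+\delta(\kappa(v),v),\qquad(y,0)=\frac{(a,\delta v)+\delta(\kappa(-v),-v)}{1+\delta}.$$
Concavity and (2) imply
$$(1-\delta)R(x,0)-\delta\Delta\le R(a,\delta v)\le(1+\delta)R(y,0)+\delta\Delta.$$
Because $R(\cdot,0)\le0$, it follows that
$$e^{-\delta\Delta/\alpha}f(x)\le e^{R(a,\delta v)/\alpha}\le e^{\delta\Delta/\alpha}f(y).\tag{8}$$

**Step 2: The two copies are consistent over time.** Now define $x$ and $y$ by (7) with $v=w$, the adversary's response to $a$. Since $\kappa$ is causal, $\kappa_t(\pm w)$ depends only on $a_{<t}$. Let $f_t(x_{\le t})=\int f\,dx_{>t}$, and define
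$$L_t(a_{\le t})=e^{-\delta\Delta/\alpha}(1-\delta)^{m(T-t)}f_t(x_{\le t}),\qquad U_t(a_{\le t})=e^{\delta\Delta/\alpha}(1+\delta)^{m(T-t)}f_t(y_{\le t}).$$
A change of variables in $a_t$ gives
$$\int L_t\,da_t=L_{t-1},\qquad\int U_t\,da_t=U_{t-1}.\tag{9}$$
The law $\mathbb Q$ of (3) has density $L_T/L_0$. In particular, $L_t>0$ and $U_t<\infty$ hold $\mathbb Q$-almost surely.

For $u\le t$, the plan formed just after time $u$ gives $a_{\le t}$ the weight
$$G_{u,t}(a_{\le t})=\int e^{R(a,\,\delta w^{[u]})/\alpha}\,da_{>t}.$$
Suppose that there is no push strictly between times $u$ and $t$. Then $\kappa_i(\pm w^{[u]})=\kappa_i(\pm w)$ for all $i\le t$. Apply (8) with $v=w^{[u]}\in\mathcal W$, which does not depend on $a_{>t}$, and integrate over $a_{>t}$. This gives
$$L_t\le G_{u,t}\le U_t.\tag{10}$$

**Step 3: One round per push.** Let $\tau_0=0$. For $1\le j\le K=k+1$, let $\tau_j$ be the time of the $j$th push, or $T$ if there is none. These are stopping times, and $\tau_K=T$.

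The outcome of round $j$ is the string $(a_{u+1},\dots,a_t)$, where $u=\tau_{j-1}$ and $t=\tau_j$. We use Lebesgue measure on the strings of each length, and unit mass on the empty string. On the strings that are possible outcomes of the round, set
$$(g_j^-,\,g_j,\,g_j^+)=(L_t,\,G_{u,t},\,U_t),$$
and set all three functions to zero elsewhere. They are ordered by (10).

Each continuation of $a_{\le u}$ has exactly one possible outcome as a prefix. By (9) and Fubini's theorem, the integrals of the three functions are therefore $L_u$, $G_{u,u}$ and $U_u$.

Under $\mathbb Q$, the outcome has density $L_t/L_u$. Under $\mathbb P$, the state follows the nominal dynamics within the round. The product of the densities (1) therefore telescopes to $G_{u,t}/G_{u,u}$ whenever $0<G_{u,u}<\infty$. Finally, $\Gamma_j=\log(U_{\tau_j}/L_{\tau_j})$, so (4) holds with equality and without auxiliary draws.

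Lemma A.2 now applies with
$$\Gamma_0=N\log\frac{1+\delta}{1-\delta}+\frac{2\delta\Delta}\alpha\le\frac{2\delta}{1-\delta^2}\Big(N+\frac\Delta\alpha\Big).$$
The theorem is trivial if $\delta>1/35$. Otherwise it follows from $4.5\sqrt{k+1}+10\le17\sqrt k$ and $34/(1-\delta^2)\le35$. ∎

*Proof of the corollary.* For any event $E$, the triangle inequality in $L^2$ gives
$$\sqrt{\mathbb P(E)}\le\sqrt{\mathbb Q(E)}+\sqrt{2\varepsilon}.$$
By (8), the return under $\mathbb Q$ is at least $R(X,0)-\delta\Delta$, which is almost surely finite. This proves the first claim.

For any $x^*$, concavity gives $R((x+x^*)/2,0)\ge\frac12R(x,0)+\frac12R(x^*,0)$. Exponentiating, integrating over $x$ and letting $R(x^*,0)\to0$ shows that $\int\sqrt f\le2^N\int f$. In other words, $\mathbb E\,e^{-R(X,0)/(2\alpha)}\le2^N$. By Markov's inequality, $R(X,0)<-2\alpha(N+\beta)$ has probability at most $e^{-\beta}$. The second claim follows from $\mathbb P(E)\le2\mathbb Q(E)+4\varepsilon$. ∎

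### A.3 Proof of Theorem 4.2

Any upper semicontinuous concave function $R(a,w)$ can be realized as the return of a convex task. Let the state record each action and each push in its own coordinate, and use $R$ as the terminal reward. In this and the next two sections we therefore specify only $R$.

**Step 1: The task.** It suffices to treat $m=1$ and $T=k$. Any further action coordinate can be given a reward equal to minus its absolute value, which makes it independent of the others.

Let $J=k-2$ and $\nu=400/\sqrt J$. Name the actions $a_0,a_1,\dots,a_J,Y$, in this order, and name the pushes that follow them $w_0,\dots,w_{J+1}$. For constants $c_t\ge0$ chosen below, let
$$R=-|a_0|-Y+\sum_{t=1}^J\min\Big\{a_t-c_tY,\ \ c_tY-a_t-\frac2\nu\,(w_{t-1}-w_t-Y)_+\Big\}$$
if $Y\ge\max(0,w_{J+1})$, and let $R=-\infty$ otherwise. This function is concave, nonpositive and positively homogeneous, with $R^*=0$. The actions $a_0=0$, $a_t=2c_t$ and $Y=2$ withstand $\mathcal W=[-1,1]^k$ at price $2$.

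By homogeneity, $\int e^{R(a,0)/\alpha}da$ is proportional to $\alpha^N$. Differentiating its logarithm in $1/\alpha$ gives the expected return $-\alpha N$.

The adversary pushes by $\delta=\alpha\nu$ at every step. By homogeneity again, we may take $\alpha=1$. A violation then occurs if $Y<\nu$.

If $\nu\ge1$, take all $c_t=0$. Then $Y$ is a standard exponential variable, and the probability of a violation is at least $1-1/e$. From now on assume $\nu<1$, and set
$$\theta=\frac{2-\nu}J,\qquad b_t=\frac1{2-\theta t},\qquad c_t=\frac{\nu b_{t-1}}{1600}.$$
The sequence $b_t$ increases from $b_0=1/2$ to $b_J=1/\nu$. Since $\theta\le\nu$, we have $b_t/b_{t-1}=1+\theta b_t\le2$. Hence
$$b_t-b_{t-1}=\theta b_tb_{t-1}\le4b_{t-1}^2/J.\tag{11}$$

**Step 2: The policy's actions.** Define a probability density on $y\ge0$, and a number, by
$$\mu_t(y)\propto\exp\Big(-y-\sum_{i=1}^t|a_i-c_iy|\Big),\qquad\lambda_t=1-\sum_{i=1}^tc_i\operatorname{sign}(a_i).$$
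Almost surely no $a_i$ is zero, so the concave function $\log\mu_t$ has right derivative $-\lambda_t$ at $0$. If $\lambda_t\ge b>0$, then $\mu_t(y)e^{by}$ is nonincreasing. In that case $\mu_t$ is stochastically smaller than the exponential law of rate $b$.

When it chooses $a_t$, the policy has seen $w_0=\dots=w_{t-1}=\nu$ and plans for no further pushes. In this plan, every summand $i\ne t$ equals $-|a_i-c_iY|$. Summand $t$ equals
$$-|a_t-c_tY+\eta(Y)|-\eta(Y),\qquad\text{where }\eta(y)=(1-y/\nu)_+ .$$
The summands $i>t$ integrate to constants. Thus $a_t$ has the conditional law of $c_tY'-\eta(Y')+\zeta$, where $Y'$ has density proportional to $\mu_{t-1}e^{-\eta}$ and $\zeta$ is an independent standard Laplace variable.

When the policy chooses $Y$, all the differences $w_{i-1}-w_i$ with $i\le J$ are zero. Hence $Y$ has conditional density $\mu_J$.

**Step 3: Each push gives $\lambda_t$ an upward drift.** Suppose that $\lambda_{t-1}\ge b$, where $b=b_{t-1}\in[1/2,1/\nu]$. The function
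$$d\mapsto\mathbb E\operatorname{sign}(d-\zeta)=\operatorname{sign}(d)(1-e^{-|d|})$$
is 1-Lipschitz. Conditionally on the past, this gives
$$\mathbb E[-\operatorname{sign}a_t]\ge\mathbb E\big[1-e^{-\eta(Y')}\big]-c_t\,\mathbb EY'.$$

The density of $Y'$ with respect to $\mu_{t-1}$ lies between $e^{-\eta}$ and $e$, so $\mathbb EY'\le e/b$. On $[0,\nu/2]$ we have $\eta\in[1/2,1]$, and so $e^{-\eta}(1-e^{-\eta})\ge0.232$. This interval has $\mu_{t-1}$-mass at least $1-e^{-b\nu/2}\ge0.39\,b\nu$. Therefore
$$\mathbb E[-\operatorname{sign}a_t]\ge0.09\,b\nu-\frac{e\nu}{1600}\ge0.08\,b\nu .$$
Multiplying by $c_t$ and using (11), we find
$$\mathbb E[\lambda_t-\lambda_{t-1}\mid\text{past}]\ge8b^2/J\ge2(b_t-b_{t-1}).\tag{12}$$

**Step 4: The drift dominates the noise.** Let $M_t$ be the martingale part of $\lambda_t$, with $M_0=0$. Its increments have variance at most $c_t^2$.

The Hájek–Rényi inequality for martingales (Chow, 1960) states that, for positive nondecreasing constants $b_t$,
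$$\Pr\big(|M_t|\ge b_t\text{ for some }t\le J\big)\le\sum_{t=1}^J\frac{\mathbb E(M_t-M_{t-1})^2}{b_t^2}.$$
Here the right side is at most $J\nu^2/1600^2=1/16$.

Outside this event, $\lambda_t\ge b_t$ for all $t$, by induction. Indeed $\lambda_0=1\ge b_0$, and if the claim holds before time $t$, then (12) gives
$$\lambda_t\ge1+2(b_t-b_0)-b_t=b_t.$$
In particular $\lambda_J\ge1/\nu$, so $\mu_J([0,\nu))\ge1-1/e$. A violation therefore has probability at least $\frac{15}{16}(1-1/e)>0.59$.

**Step 5: A version with price zero.** Append $D\ge k$ scalar actions $z_1,\dots,z_D$, so that $N=k+D$. Give the new task return $0$ if $\|z\|_1\le D+R(a,w)$, and $-\infty$ otherwise. This is a convex task. The actions $a_0=0$, $a_t=Dc_t$, $Y=D$ and $z=0$ withstand $[-D/2,D/2]^k$ at price $0$. Relative to this set, pushes of size $\nu$ have scale $2\nu/D\le4\nu/N$.

Integrating out $z$ gives each plan a weight proportional to $(1+R/D)_+^D$. This weight is at most $e^R$ and converges to $e^R$ as $D\to\infty$. By dominated convergence, the conditional densities of the first $k$ actions converge pointwise to those of the original task at $\alpha=1$. By Fatou's lemma, $\Pr(Y<\nu)\ge1/2$ for all sufficiently large $D$. ∎

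### A.4 Proof of Proposition 4.3

View $a$ and $w$ as vectors in $\mathbb R^N$. Let the return be $0$ if $a\ge\max(0,w)$ coordinatewise and the coordinates of $a$ sum to at most $1$. Let it be $-\infty$ otherwise. For the $i$th basis vector $e_i$, playing $a=e_i$ withstands $\mathcal W_i=[-1,1]\,e_i$ at price $0$.

Run any policy without disturbances. Let $E_i$ be the event that coordinate $i$ is at least $\delta$, and that all coordinates chosen up to and including that time step are nonnegative with sum at most $1$. Considering the latest of these events that occurs shows that at most $1/\delta$ of them occur together. Hence $\Pr(E_i)\le1/(N\delta)$ for some $i$.

The push $\delta e_i$ arrives only after coordinate $i$ has been chosen, so it does not change the probability of $E_i$. Avoiding a violation under this push requires $E_i$. ∎

### A.5 Proof of Theorem 4.4

Name the actions $a_1,\dots,a_{T-1},Y$, and let $c_t=\frac12(3/2)^{t-1}$. Let
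$$R=-Y+\sum_{t<T}\min\{a_t-c_tY,\ 2(c_tY-a_t)\}$$
if $Y\ge\max(0,w_T)$, and let $R=-\infty$ otherwise. The actions $a_t=c_t$ and $Y=1$ withstand $\{0\}^{T-1}\times[-1,1]$ at price $1$. Under $\pi_\alpha$, the action $Y$ is exponential with mean $\alpha$. This gives the stated failure probability for the sampled policy.

For the mean policy, homogeneity lets us take $\alpha=1$. Suppose inductively that $a_1=\dots=a_{t-1}=0$. In the plan at time $t$, the variable $Y$ is then exponential with rate
$$1+\sum_{i<t}c_i=(3/2)^{t-1}.$$
For $t<T$, the variable $\zeta=a_t-c_tY$ has density proportional to $e^{\min(\zeta,-2\zeta)}$, whose mean is $-1/2$. The mean action is therefore $c_t(2/3)^{t-1}-1/2=0$, which continues the induction.

At time $T$, the mean action is $Y=(2/3)^{T-1}$. Any larger final push causes a violation. ∎

### A.6 Noisy Training Dynamics

Suppose that the training dynamics include independent additive noise terms $\xi_t$ with finite support, so that the return is $R(a,\xi+w)$. Let $\pi_\alpha$ be the MaxEnt policy of this noisy model, and assume that its initial soft value is finite. Assume also that the rewards are bounded above and equal $-\infty$ outside a bounded set of actions.

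Let $R^*=\sup_{a,\xi}R(a,\xi)$. Suppose that a controller $\kappa_t(\xi_{<t},w_{<t})$ attains return at least $R^*-\Delta$ for every $\xi$ and every $w\in\mathcal W$. The adversary may also observe $\xi_{\le t}$.

**Theorem A.3.** *In this setting, Theorem 4.1 holds with $k=T$ for the joint law of $(a,\xi)$, where $X$ in (3) is the rollout without pushes driven by the same noise. In particular, a violation has probability at most $2\varepsilon$.*

*Proof.* Normalize $R^*=0$. For a function $\Phi(a,\xi)$, define the soft backups
$$S_T\Phi=\Phi,\qquad\bar S_t\Phi=\mathbb E_{\xi_t}S_t\Phi,\qquad S_{t-1}\Phi=\log\int e^{\bar S_t\Phi}\,da_t .$$
By the soft Bellman equation, the policy draws $a_t$ with density proportional to $g_t=\exp\bar S_t\Phi_t$, where $\Phi_t=R(a,\xi+\delta w^{[t-1]})/\alpha$. Write $\Psi=R(a,\xi)/\alpha$.

Inequality (8) holds for each $\xi$, with $f=e^{\Psi(\cdot,\xi)}$ and $v=w^{[t-1]}$. The backups are monotone and commute with adding constants. For fixed $v$, the shift in the $i$th action in (7) depends only on $\xi_{<i}$. Each integrated action therefore contributes $m\log(1\mp\delta)$, as before.

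It follows that $L_t\le g_t\le U_t$, where $L_t$ and $U_t$ are defined as in Section A.2 with $f_t=\exp\bar S_t\Psi$. Under $\mathbb Q$, the action $a_t$ has density proportional to $L_t$.

Use one round per time step, with auxiliary draw $\xi_t$. For $t<T$,
$$\Gamma_t=\frac{2\delta\Delta}\alpha+m(T-t)\log\frac{1+\delta}{1-\delta}+S_t\Psi(y_{\le t},\xi_{\le t})-S_t\Psi(x_{\le t},\xi_{\le t}).$$
This is finite $\mathbb Q$-almost surely, and for $t\ge1$ its mean over $\xi_t$ is $\log(U_t/L_t)$. Thus (4) holds, and Lemma A.2 applies with $K=T$ and the same $\Gamma_0$ as before. By (8), $\mathbb Q$ almost surely avoids violations, which gives the last claim. ∎
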